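# EXACT NEURAL MAXIMA: THE OPTIMAL PAIRWISE-MAX WIDTHS WITHOUT A COMPUTER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the pairwise-max model of side size two (PM2), a hinge applies a ReLU to a difference of two sums of two pairwise maxima, and linear combinations of pairwise maxima are free. Schroeder proved by exhaustive computation that the maximum of five inputs needs exactly six hinge directions in this model, and that the maximum of six needs exactly thirty-three. We prove both equalities by hand, for rational or real coefficients of arbitrary sign and size. One rule describes all cancellations of kinks. For five inputs, a weighting of twenty-seven hinge shapes and a bound on small binary determinants give the lower bound. For six inputs, the equations form a table indexed by the ten partitions into triples. A conservation law in each column reduces the lower bound to counting arguments.

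*Key words and phrases.* ReLU networks, maximum function, exact width, lower bounds.

## 1. Introduction

The unit $\rho(t)=\max(0,t)$ compares two numbers. A signed sum of such comparisons can be linear where its summands bend, which allows short formulas for a maximum. Schroeder [1] determined how short they can be when each comparison involves two pairwise maxima on either side.

**Theorem 1.1** (Schroeder). *In the PM2 model of Definition 2.1,*
$$W^*(5,2)=6\qquad\text{and}\qquad W^*(6,2)=33.$$
*This holds for rational and for real coefficients, with no restriction on sign, size or symmetry.*

Both lower bounds in [1] are computer-assisted. For five inputs, small circuits and their extensions are enumerated among 3,245 columns. For six, the proof passes through the bounds 31 and 32, a technical supplement, and a search of about sixteen million nodes. The proof below is written out in full and uses no computer. Its only quoted ingredient is the list of largest 0/1 determinants of order at most five.

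**1.1. Where thirty-three comes from.** An identity for six inputs pays at least $5/2$ terms at each coordinate, three for a perfect matching of the coordinates, and three for corrections on four coordinates. This accounts for 21 terms. We show that eleven more cannot pay for the remaining cancellations. The last three configurations to survive each need twelve.

**1.2. The argument in three steps.** First, we attach at most four signatures to a hinge and express cancellation in terms of them. Second, we sum the resulting equations. For five inputs this gives a weighted count, and for six it gives the column law of Lemma 6.1. Third, we compare the rows, columns and matchings that a six-input identity uses. Cheap rows have many nonzero entries, and each entry must be paid for by a column or a matching.

**1.3. Relation to earlier work.** Bakaev et al. [2] computed $\mathrm{MAX}_5$ with two hidden layers. Rueß et al. [3] and Wang–Basu [4] found pairwise-max identities for more inputs, and Myrisiotis [5] verified a six-input identity by hand. Two hidden layers are now known to suffice for every maximum [6, 7]. These works do not determine the PM2 widths.

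We owe much to [1]. Both optimal identities come from there, as do separation by touched sets, the limit used in Lemma 3.2, and the use of circuits and binary determinants. So do the six-input types, the lines and their costs, the numbers $\Omega_M$, the bound on four-sets used in Proposition 6.2, and an earlier form of the budget (7.3). We prove all that we use. Our additions are the signature rule, the weights of Section 5, the column law, and the case analysis built on it. Equation (7.8) of [1] is a related law indexed by coordinates. This comparison is with the main text of [1], not its supplement. The parity step in Section 5 is an elementary counterpart of the obstruction in [8].

**1.4. Order of reading.** Sections 2–4 give the equations and the constructions. Section 5 treats five inputs, and Sections 6–9 treat six.

## 2. The model and its normal form

An *edge* is a subset of $[n]$ of size one (a *loop*) or two (a *pair*). Juxtaposition denotes union. Put $\mathrm{MAX}_S=\max_{i\in S}x_i$ and $\mathrm{MAX}_n=\mathrm{MAX}_{[n]}$. The *features* are $m_a=\mathrm{MAX}_a$ for edges $a$. Write $\equiv$ for equality on $\mathbb R^n$ modulo linear combinations of features.

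**Definition 2.1.** $W^*(n,2)$ is the least number of terms in an identity
$$\mathrm{MAX}_n\equiv\sum_t c_t\,\rho(g_t),$$
where the $g_t$ have the form $m_a+m_b-m_c-m_d$ and their coefficient vectors are nonzero and pairwise nonparallel.

A *hinge* $(a,b;c,d)$ is $\rho(m_a+m_b-m_c-m_d)$ with no edge on both sides. Its two sides are unordered, since $\rho(-g)\equiv\rho(g)$. A term with a common edge is half of a hinge $(a,a;c,c)\equiv2\,\mathrm{MAX}_{ac}$. Width therefore counts distinct hinges. A hinge *touches* the union of its edges, and is *covering* if this union is $[n]$.

Our constructions are rational. Our lower bounds allow real coefficients.

## 3. Exact equations for cancellation

A hinge sum is *closed* if it is linear on each chamber $x_{\pi(1)}<\dots<x_{\pi(n)}$.

**3.1. Signatures.** The edge $a$ of $(a,b;c,d)$ is *pendant* if $P=a\setminus bcd$ is nonempty. Put $c'=c\setminus b$ and $d'=d\setminus b$. The pendant edge is *null* if $c'$ or $d'$ is empty. Otherwise it has the *signature* $(P,b,\{c',d'\})$. The *total* of a signature is the sum of the coefficients of the hinges having it.

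**Lemma 3.1** (Kink equations). *A hinge sum is closed if and only if:*

1. *every signature with $|c'\cup d'|\ne2$ has total zero;*
2. *for fixed $P,b$ and $c'\cup d'=ij$, the totals of $\{i,j\}$, $\{i,ij\}$, $\{j,ij\}$, $\{ij,ij\}$ have the form $\tau,-\tau,-\tau,\tau$.*

*In particular, the terms of a closed sum that touch exactly a given set form a closed sum.*

*Proof.* In a chamber each edge selects its largest vertex, its *head*. If the sides share a head, or each repeats a head, the argument has constant sign. Otherwise it can vanish only if one side has both the highest and the lowest head. So kinks lie on the pieces
$$x_i+x_l=x_j+x_k,\qquad x_i>x_j\ge x_k>x_l,$$
with $j=k$ allowed. All hinges bending at a generic point of a piece have the same gradient jump.

Let $a,d,c,b$ have heads $i,j,k,l$. The kink is present exactly where every other touched vertex lies below the lowest head of an edge containing it. The other coordinates vary freely on the piece. Products of step functions with different thresholds, absence of a threshold included, are linearly independent. Hence the jumps must cancel separately for each choice of thresholds.

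For $j\ne k$ the thresholds record the sets $b,\ c',\ d'\setminus c',\ P$. For $j=k$ they record $b,\ c'\cup d',\ P$. Fix $P$, $b$ and $I=c'\cup d'$. The conditions say that the totals sum to zero over the signatures with $I_1\in\{c',d'\}$, for each nonempty $I_1\subsetneq I$, and over those with $j\in c'\cap d'$, for each $j\in I$. For $|I|=1,2,3,4$ these are equivalent to 1 and 2. Each involves only hinges touching exactly $P\cup b\cup I$. □

**3.2. Coefficients of maxima.** A closed sum is determined by its Boolean values. By Möbius inversion it has a unique expansion $\sum_S\alpha_S\mathrm{MAX}_S$ (the Lovász extension; see [9]). If a vertex $v$ lies in exactly one edge on each side of a hinge, the union of the other two edges is the *residual set* at $v$.

**Lemma 3.2.** *Let $n\ge5$ and let $H$ be a closed sum of covering hinges. If hinge $t$ has coefficient $c_t$ and $\pi_t$ pendant edges, then*
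$$\alpha_{[n]}=\sum_tc_t(\pi_t-2).\tag{3.1}$$
*For $|S|\ge3$ and $v\notin S$, the number $\alpha_S$ is the sum of the coefficients of the hinges with residual set $S$ at $v$.*

*Proof.* At a Boolean point put $y_S=1-\mathrm{MAX}_S=\prod_{i\in S}y_i$. Modulo terms of degree at most two, a hinge is the negative of
$$\min(y_a+y_b,\,y_c+y_d)=(y_a+y_b-y_ay_b)(y_c+y_d-y_cy_d)+y_ay_by_cy_d.$$
The coefficient of $y_{[n]}$ here is $2-(4-\pi_t)$, which gives (3.1).

Now let $x_v$ be large. Every hinge becomes feature-linear, except that one with residual set $S$ at $v$ becomes $\equiv\mathrm{MAX}_S$. Compare this with the expansion of $H$. □

**3.3. The equations on six inputs.** From now on $\{U,V,W\}$ denotes a perfect matching of $[6]$, with $U=uu'$, $V=vv'$ and $W=ww'$. Four edges covering $[6]$ form a forest with two components, contain a doubled pair, or contain one or two loops. This leaves twelve types.

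| type | hinge | type | hinge |
|---|---|---|---|
| G (glue) | $(vu,vu';wv',W)$ | E | $(u,u';V,W)$ |
| S (star) | $(vu,vu';V,W)$ | L | $(u,u'v;V,W)$ |
| N | $(U,uv;V,W)$ | X | $(uv,u'w;V,W)$ |
| A | $(U,V;uv,W)$ | K | $(vu,vu';v',W)$ |
| D | $(U,U;V,W)$ | Y | $(u,V;U,W)$ |
| Z | $(u,U;V,W)$ | F | $(u,V;u',W)$ |

Write $[a,b;c,d]$ for the coefficient of a hinge. Sums over $u,v,w$ range over $U,V,W$. A side $vu,vu'$ is a *fork* with *center* $v$. A *block* is a matching with a distinguished pair $U$, and $V,W$ are its *flanks*. For a block put
$$\zeta_u=[U,U;V,W]+[u,U;V,W],\qquad \beta_U=\zeta_u+\zeta_{u'},$$
$$L_{V,u}=\sum_v[u,u'v;V,W],\qquad s(U,V,W)=\sum_{v_1,v_2\in V}[uv_1,u'v_2;V,W].$$
The sum $s$ contains two stars and two A-terms. A nonzero $\zeta_u$ is a *slot* at $u$, with *mate* $u'$.

Each block has two *cells*. The cell $(W,u,u')=(V,u',u)$ lies in the *row* $Wu'|Vu$ and the *column* $Wu|Vu'$. Thus the ninety cells are the off-diagonal positions of a table indexed by the ten partitions of $[6]$ into two *halves* of size three. A matching has no cell in the rows or columns of its four *transversals*, the partitions that split all its pairs. It has one cell in every other row and column. At $(W,u,u')$ define
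$$\begin{aligned}
\Gamma&=\sum_{v,w}[V,vu;W,wu'],\\
C&=\sum_v[U,V;u'v,W]-\sum_v[V,vu;U,W],\\
R&=\sum_{v,w}[V,wu;W,vu']+\sum_w[V,wu;W,u']+\sum_v[V,u;W,vu'].
\end{aligned}$$
Finally, at the *node* $(v,U,W)$ put $\gamma=\sum_w[vu,vu';wv',W]$.

**Lemma 3.3.** *A covering sum on six inputs is closed if and only if it has no K-terms and, for all labelings,*
$$[u,W;u',V]+[u,W;U,V]=0,\tag{3.2}$$
$$[vu,vu';V,W]+\sum_u[vu,vu';uv',W]+\gamma=0,\tag{3.3}$$
$$\sum_v[U,uv;V,W]=-\zeta_u,\tag{3.4}$$
$$s(U,V,W)+L_{V,u}+L_{V,u'}+[u,u';V,W]=[U,U;V,W],\tag{3.5}$$
$$[u,U;V,W]+[u,u';V,W]+L_{V,u}+L_{W,u}=0,\tag{3.6}$$
$$\Gamma=C+R.\tag{3.7}$$

*Proof.* Apply Lemma 3.1. The choice $(P,b)=(W,u)$ removes K and gives (3.2). The choice $(W,V)$ gives (3.4) and (3.5), and $(u',u)$ gives (3.6). The signature $(v',W,\{vu,vu'\})$ gives (3.3).

The last signature is $(u,V,\{u',W\})$. Its hinges are $(ui,V;u'j,W)$ with $i\in[6]$ and $j\in Vu'$. The F- and Y-terms cancel by (3.2). Replacing the terms with $i,j\in V$ by means of (3.3) gives (3.7). □

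The numbers $\Gamma$ and $R$ do not depend on which name of the cell is used, so neither does $C$. Put $t_W=\sum_{u,v}[U,V;uv,W]$. By (3.4), the two values of $C$ in block $U$ sum to $t_W+\beta_V$, and also to $t_V+\beta_W$. Hence $\Omega_M=t_W-\beta_W$ depends only on $M=\{U,V,W\}$, and the *block sum* is
$$C(W,u,u')+C(W,u',u)=\Omega_M+\beta_V+\beta_W.\tag{3.8}$$
Put $\kappa_U=-\sum_{M\ni U}\Omega_M$. Averaging Lemma 3.2 at $u$ and $u'$ gives
$$\alpha_{[6]\setminus U}=-\kappa_U+\tfrac12(\text{sum of the Y-coefficients whose loop lies in their edge }U).\tag{3.9}$$

## 4. The two identities

Up to labeling, these are the identities of [1].

**Proposition 4.1.** *$W^*(5,2)\le6$ and $W^*(6,2)\le33$, with rational coefficients.*

*Proof.* For five inputs take
$$H=(15,25;35,45)-(14,25;45,23)-(23,15;35,14).$$
The second and third hinges each have two of the four signatures of the first, and together they have all four. So $H$ is closed, and Lemma 3.2 gives
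$$2\,\mathrm{MAX}_5\equiv H+2\,\mathrm{MAX}_{1234}+\mathrm{MAX}_{145}+\mathrm{MAX}_{235}.$$

For six inputs put $\theta_1=\dots=\theta_4=1$ and $\theta_5=\theta_6=-1$. Take the nine glues of $125|346$, with coefficient $\theta_i\theta_j/2$ when the centers are $i,j$. Add the following 21 terms to obtain $H$.

| type | coefficient | hinges |
|---|---|---|
| D | $1$ | $(12,12;34,56)$, $(34,34;12,56)$ |
| N | $-1$ | $(12,a;34,56)$ for $a=14,24,15,25$ |
| N | $-1$ | $(34,a;12,56)$ for $a=13,14,36,46$ |
| S | $1$ | $(15,25;56,34)$, $(36,46;56,12)$, $(12,14;13,56)$ |
| S | $1$ | $(12,24;23,56)$, $(13,34;23,56)$, $(14,34;24,56)$ |
| A | $-2$ | $(12,34;23,56)$ |
| A | $1,1,-1,-1$ | $(14,23;a,56)$ for $a=12,34,13,24$ |

There are four slots, all equal to 1, and the N-terms give (3.4). The nonzero $\gamma$ are $\theta_i$, one at each center $i$. Four N-terms and the first two stars cancel them, and the other N-terms cancel the other stars. This is (3.3). The only nonzero $s$ are the four values 1 in the blocks of the D-terms, which is (3.5). Both $\Gamma$ and $C$ equal 2 at $(34,5,6)$ and vanish elsewhere. Equations (3.2) and (3.6) are empty. So $H$ is closed.

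By (3.1), $\alpha_{[6]}=1+12-8-2=3$. No residual set has size three or five. The only nonzero $\Omega_M$ is $-2$, at $M=\{12,34,56\}$. By (3.9),
$$3\,\mathrm{MAX}_6\equiv H+2\,(\mathrm{MAX}_{1234}+\mathrm{MAX}_{1256}+\mathrm{MAX}_{3456}).$$
In both identities the free term is rational, since the Boolean values are. □

## 5. Five directions are too few for MAX5

Table 1 lists the covering hinges on five vertices up to relabeling. The edges form a tree (1–6), contain a triangle or a doubled pair but no loop (7–9), or contain one (10–20), two (21–26) or three loops (27).

A signature is of kind $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ according as $(|P|,|b|)=(2,2),(2,1),(1,2),(1,1)$. A subscript records $|c'\cap d'|$, and $\mathsf n$ marks a null edge. Residual sets of size at least three are shown. Assign the weights
$$\mathsf a,\mathsf n:12;\qquad \mathsf b_0,\mathsf b_1,\mathsf b_2:4,10,16;\qquad \mathsf c_0,\mathsf c_1,\mathsf c_2:6,9,12;\qquad \mathsf d_0,\mathsf d_1:7,6.$$
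Let $\Phi_0$ be the total weight of a hinge minus 24. Obtain $\Phi$ from $\Phi_0$ by adding 3 for each residual three-set and 6 for each residual four-set.

| no. | hinge | pendant edges | residual sets | $\Phi$ |
|---|---|---|---|---|
| 1 | 12,13; 14,15 | $\mathsf c_0^4$ | | 0 |
| 2 | 12,13; 14,45 | $\mathsf c_0\mathsf c_1^2$ | | 0 |
| 3 | 12,14; 13,45 | $\mathsf c_0^2\mathsf c_1$ | 123 | 0 |
| 4 | 12,23; 34,45 | $\mathsf c_1^2$ | 1245 | 0 |
| 5 | 12,34; 23,45 | $\mathsf c_0^2$ | 123, 345, 1245 | 0 |
| 6 | 12,45; 23,34 | $\mathsf c_1^2$ | 123, 345 | 0 |
| 7 | 12,13; 23,45 | $\mathsf a$ | 1245, 1345 | 0 |
| 8 | 12,13; 45,45 | $\mathsf c_2^2$ | | 0 |
| 9 | 12,12; 13,45 | $\mathsf a\mathsf c_2$ | | 0 |
| 10 | 12,13; 14,5 | $\mathsf c_0^3\mathsf d_1$ | | 0 |
| 11 | 12,23; 34,5 | $\mathsf c_0\mathsf c_1\mathsf d_1$ | 125 | 0 |
| 12 | 12,34; 23,5 | $\mathsf c_0^3$ | 125, 345 | 0 |
| 13 | 12,12; 34,5 | $\mathsf b_2\mathsf c_2$ | | 4 |
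| 14 | 1,12; 13,45 | $\mathsf c_1\mathsf d_0\mathsf n$ | | 4 |
| 15 | 1,45; 12,13 | $\mathsf b_0\mathsf n^2$ | | 4 |
| 16 | 1,12; 23,45 | $\mathsf a\mathsf c_1$ | 145 | 0 |
| 17 | 1,23; 12,45 | $\mathsf d_0\mathsf n$ | 145, 2345 | 4 |
| 18 | 1,45; 12,23 | $\mathsf b_1\mathsf n$ | 2345 | 4 |
| 19 | 4,45; 12,13 | $\mathsf c_1^2\mathsf d_1$ | | 0 |
| 20 | 4,12; 45,13 | $\mathsf c_0\mathsf d_0\mathsf n$ | 123 | 4 |
| 21 | 5,5; 12,34 | $\mathsf a^2$ | | 0 |
| 22 | 4,5; 12,13 | $\mathsf c_0^2\mathsf d_1^2$ | | 0 |
| 23 | 4,12; 5,13 | $\mathsf c_0^2\mathsf d_0^2$ | | 2 |
| 24 | 1,5; 12,34 | $\mathsf c_0\mathsf d_0\mathsf n$ | 345 | 4 |
| 25 | 5,12; 1,34 | $\mathsf b_0\mathsf d_0\mathsf n$ | 345 | 2 |
| 26 | 5,34; 1,12 | $\mathsf b_1\mathsf c_1\mathsf d_0$ | | 2 |
| 27 | 1,2; 3,45 | $\mathsf b_0\mathsf c_0\mathsf d_0^2$ | | 0 |

TABLE 1. The covering hinges on five inputs.

**Lemma 5.1.** *A closed covering sum on five inputs satisfies*
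$$12\,\alpha_{[5]}=\sum_tc_t\Phi_0(t).\tag{5.1}$$
*If its coefficients are integers, then $\alpha_{[5]}$ is even.*

*Proof.* By Lemma 3.1, signature weights cancel whenever those of kinds $\mathsf b$ and $\mathsf c$ form arithmetic progressions. Taking all weights equal to one in (3.1) gives $\alpha_{[5]}=\sum c_t(\#\mathsf n-2)$. The displayed weights then give (5.1). In every line of the table, $\#\mathsf n$ and $\#\mathsf d_0+\#\mathsf b_1$ have the same parity. Moreover $\sum c_t\#\mathsf d_0=0$ and $\sum c_t\#\mathsf b_1=-2\sum c_t\#\mathsf b_0$. □

**Proposition 5.2.** $W^*(5,2)\ge6$.

*Proof.* Take an identity with at most five hinges. Its covering part $H$ is closed and has $\alpha_{[5]}=1$. Let $H$ have $h$ terms. The kink equations have 0/1 coefficients. By Lemma 3.2, so does any equation $\alpha_S=0$ with $|S|\in\{3,4\}$, written at each $v\notin S$.

Given such a system satisfied by $H$, choose a primitive integer solution $y$ of minimal support with $\alpha_{[5]}(y)>0$. This is possible because the solutions of minimal support span the solution space. By Lemma 5.1,
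$$\sum_ty_t\Phi_0(t)\ge24.\tag{5.2}$$
Let $y$ have $j$ nonzero entries, and let $y^+,y^-$ be the sums of its positive and negative parts. Take $j-1$ independent equations on its support and append the indicator of its positive entries. The determinant is a nonzero integer times $y^+$, and similarly for $y^-$. The largest 0/1 determinants of orders $1,\dots,5$ are $1,1,2,3,5$ [10]. These numbers therefore bound $y^\pm$.

*Case $h=5$.* Impose all the equations $\alpha_S=0$. Then $\Phi$ may replace $\Phi_0$ in (5.2). But $0\le\Phi\le4$, so the sum is at most $4y^+\le20$.

*Case $h=4$.* The remaining hinge, if any, touches a subset of a four-set $Q$. Impose $\alpha_S=0$ for $S\not\subseteq Q$. We may replace $\Phi_0$ by $\Phi_Q$, in which only the residual sets not contained in $Q$ are counted. A hinge has at most one listed residual set in $Q$. So hinges with a signature of kind $\mathsf b$ or $\mathsf d_0$ have $-2\le\Phi_Q\le4$, and all others have $-6\le\Phi_Q\le0$. If a hinge of the first sort has a positive coefficient, then by Lemma 3.1 another has a negative one. Thus the sum is at most
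$$\max(6y^-,\ 4y^++6y^--4).$$
Here $y^\pm\le3$. If $y^+=y^-$, one row of the determinant may be taken to be all ones. Complementing other rows then lowers its order by one, so $y^\pm\le2$. The sum is therefore at most 22, contrary to (5.2).

*Case $h\le3$.* Impose only the kink equations. Now $y$ has entries $\pm1$, being proportional to a vector of 0/1 minors of order at most two. Both signs occur. We have $-12\le\Phi_0\le4$, and only types 5 and 7 lie below $-6$. So (5.2) forces $y=t-t'-t''$ with $t',t''$ of these types, and $H$ is a multiple of $y$. A nonzero $\tau$ in Lemma 3.1 needs four hinges. Hence the signatures of $t',t''$ partition those of $t$.

The table leaves two possibilities. If the types are $1,5,5$, we recover the sum of Section 4, with nonzero coefficients at $1234$, $145$ and $235$. If they are $21,7,7$, the sum is
$$(5,5;12,34)-(15,25;12,34)-(35,45;12,34),$$
which has nonzero coefficients at four four-sets. In neither case do these sets fit inside two four-sets. So at least three more hinges are needed. □

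## 6. From six-input identities to conservation laws

Fix an identity for $3\,\mathrm{MAX}_6$ and let $H$ be its covering part. Then $H$ is closed and $\alpha_{[6]}=3$.

Three glues have a given fork with center $v$. If they are not all zero, they form a *line* at $v$. Its *weight* $\omega$ is minus their sum.

Put $\lambda(W,u,u')=L_{V,u}-L_{W,u'}$. Equations (3.5) and (3.6) give
$$s(U,V,W)=\zeta_{u'}-\lambda(W,u,u').\tag{6.1}$$
Since $s$ is symmetric in $u,u'$,
$$\lambda(W,u,u')-\lambda(W,u',u)=\zeta_{u'}-\zeta_u,\qquad \lambda(V,u',u)=-\lambda(W,u,u').\tag{6.2}$$
A column is *active* if $R$ or $\lambda$ is nonzero somewhere in it.

**Lemma 6.1** (Column law). *For fixed $W$ and $u$,*
$$\sum_{u'}R(W,u,u')=\sum_{u'}\lambda(W,u,u').\tag{6.3}$$
*In each column, $R$ sums to zero, and so does $\lambda$ when $W$ is taken in a fixed half. Each active column uses at least two X- or L-terms of its own. Moreover*
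$$\sum_{\text{lines at }u}\omega+\sum_{\text{slots at }u}\zeta=\tfrac12\ \text{ for every }u,\qquad \sum_M\Omega_M=-2,\tag{6.4}$$
$$\kappa_W=\sum_{\text{lines with }W\text{ in the fork}}\omega+\sum_{M\ni W}\beta_W+\sum_{\text{blocks with flank }W}\bigl(\zeta_u+\lambda(W,u,u')\bigr).\tag{6.5}$$

*Proof.* Write $\sum_{u'}C(W,u,u')=A^*-N^*$, separating the two types. The same A-terms occur in $\sum_{u'}s(U,V,W)=S^*+A^*$. Sum (3.3) over the six nodes $(v,U,W)$ with $u\in U$, and use (3.4):
$$S^*+N^*-\sum_{u'}\zeta_{u'}+\sum_{u'}\Gamma(W,u,u')=0.$$
With (3.7) and (6.1), this is (6.3).

Sum (6.3) over the three pairs in one half of a column, and then over those in the other. The left sides agree and the right sides are opposite, so both vanish. An X- or L-term occurs in $R$ and $\lambda$ only in the column having its three-vertex path as a half. A single such term would make the sum of $R$ nonzero.

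Summing (6.3) over $u$, and using (3.7), (3.8) and (6.2), gives (6.5).

Now sum (6.3) over $W$. Let a type letter, $\beta$ or $\Omega$ denote a global total. Let $\omega(u)$ and $\zeta(u)$ be the two sums at $u$ in (6.4), and let $\zeta^*(u)$ be the corresponding sum of the $\zeta_{u'}$. The sums of $\Gamma$, $C$ and $\lambda$ are
$$2G+2\omega(u),\qquad \Omega+\beta-\zeta(u)-\zeta^*(u),\qquad \zeta^*(u)-\zeta(u).$$
So $\mu=2\omega(u)+2\zeta(u)=\Omega+\beta-2G$ is independent of $u$. Summing over $u$ gives $3\mu=\beta-2G$, and hence $\Omega=-2\mu$. The totals of our equations are
$$Y+2F=Z+2E+L=L+2X=S+N+4G=0,\qquad S+A=\beta.$$
Thus (3.1) reads $3=2G+2S+N+A=\beta-2G$, and $\mu=1$. □

Let $k$ be the number of active columns, and $e$ the number of pairs with $\kappa_U\ne0$.

**Proposition 6.2.** *The width is at least $2k+e$ plus the number of terms of types G, S, N, A, D and Z.*

*Proof.* It suffices to find $e$ terms that are noncovering or of type Y. If $\kappa_U\ne0$, then by (3.9) either a Y-term belongs to $U$, or noncovering terms contribute to $\alpha_{[6]\setminus U}$. So we must show that the closed part touching exactly a given proper subset, if it has $h$ terms, contributes to at most $h$ four-sets.

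Only a five-set with $h\le4$ needs attention. By Lemma 3.2, $H$ has no five-set coefficients, so this part has top coefficient zero. In Table 1 only type 7 has two residual four-sets. Its signature determines it within that type, and so must be shared by a hinge of type 9, 16 or 21. These have no residual four-set. The count can therefore fail only if two hinges of type 7 share one of type 21, and no other hinge has a signature of kind $\mathsf a$. These three then form a closed sum with nonzero top coefficient. The remaining hinge would have to be present and closed by itself. This is impossible, because every type has a signature. □

## 7. The local costs of a six-input identity

For the rest of the proof, suppose that the width is at most 32.

**7.1. Vertices.** A nonzero $\gamma$ is a *source*. Let $\mathbf K$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. A line with glue vector $x$ has the values $\mathbf Kx$ at its three nodes. Its *cost* is half its number of glues plus its number of sources. The lines of cost less than $7/2$ are the following.

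| line | glues | sources | cost |
|---|---|---|---|
| single | $(-\omega,0,0)$ | $-\omega,-\omega$ | $5/2$ |
| dense | $(\omega,-\omega,-\omega)$ | $-2\omega$ | $5/2$ |
| balanced ($\omega=0$) | $(a,-a,0)$ | $a,-a$ | $3$ |

Let $v$ be the center of $g_v$ glues, $s_v$ stars and $n_v$ N-terms, and let it have $z_v$ slots. Put
$$\phi_v=\tfrac12g_v+s_v,\qquad f_v=\phi_v+n_v,\qquad \xi_v=f_v-\tfrac52-\tfrac32z_v.$$
Then $\Pi=\sum f_v$ counts the G-, S- and N-terms. A vertex is *simple* if it has no slot and exactly one line. That line has weight $1/2$.

**Lemma 7.1** (Vertex costs).

(a) *We have $\phi_v\ge(5-z_v)/2$ and $\xi_v\ge0$. In case of equality for $\phi_v$, the slots and negated glues at $v$ have the values $\frac12$ or $\frac12,\frac12,-\frac12$, and if $z_v=0$ there are one or three lines. If $v$ has one line, $\phi_v+2z_v$ is at least its cost.*

(b) *The number $f_v$ is at least the total cost of the lines at $v$. It exceeds this by at least 2 if $v$ has a slot and at most one line.*

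(c) *Let $v$ have exactly one slot $\zeta$.*

- *With no line, $\zeta=\frac12$.*
- *With one line, $\xi_v\ge\frac32$, except in two cases. Either the line is balanced, $\zeta=\frac12$ and $\xi_v=1$, or $v$ is* special*: the line is dense, $\omega=-\frac12$, $\zeta=1$ and $\xi_v=\frac12$. In the special case the source lies at a node $(v,U,W)$ with $W$ a flank of the slot. If the mate is not in the fork of the line, then $\xi_v\ge\frac52$.*
- *With several lines, $\xi_v\ge1$. If $\xi_v\le\frac32$, there are two, with weights in $\{-\zeta,-\zeta/2,0\}$. If $\xi_v=1$, then $\zeta\in\{-\frac12,-1\}$.*

(d) *If $v$ has exactly two slots, then $\xi_v\ge1$.*

*Proof.* (a) Form a weighted graph on the pairs avoiding $v$. A glue centered at $v$ joins the two pairs of its other fork, with weight minus its coefficient. A slot joins its flanks, with weight $\zeta$. The total weight is $1/2$. By (3.3) and (3.4), the weighted degree of $W$ is the sum of the stars at the nodes $(v,\cdot,W)$.

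If only one degree is nonzero, the graph has an odd cycle. So either $s_v\ge2$ and $g_v+z_v\ge1$, or $s_v=1$ and $g_v+z_v\ge3$. Equality means one edge or a triangle. A triangle of glues has vertices $ab,bc,ca$ or $ab,ac,ad$, and so uses one line or three. Equation (3.4) gives $n_v\ge2z_v$. A slot changes only two degrees, which gives the last claim.

(b) Define the *waste* at a node as its number of S- and N-terms minus its number of sources. By (3.3) it is a nonnegative integer, and $f_v$ is the cost of the lines plus the total waste. A node carrying an N-term has no waste only if that term alone cancels a source. Without a source, its waste is at least 2.

The N-terms in the two equations (3.4) of a slot have distinct forks, all containing the mate. There are at least two of them, and if there are exactly two, both equal $-\zeta$. This proves (b).

(c) With one line, waste less than 3 forces a source equal to $\zeta$. For a single line this contradicts $\omega+\zeta=\frac12$. For a dense or balanced line it gives the stated values. If the fork misses the mate, the waste is at least 4. With several lines, $\xi_v\le\frac32$ leaves two lines of cost at most 3 and no waste, so each has a source $\zeta$. Now use the table and (6.4).

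(d) We need $f_v\ge13/2$. By (a) we may assume $n_v=4$. Redraw the graph on the nodes at $v$, letting a slot join the nodes of its two N-terms. The degrees are now the individual stars. If $f_v\le6$, then either $g_v=0$ and $s_v=2$, or $g_v\le2$ and $s_v=1$. The first case makes the slots opposite, contrary to (6.4).

The second case needs a triangle containing a slot. Glue edges preserve the fork and slot edges change it, so the triangle contains both slots. Its glue joins $(v,U,W)$ to $(v,U,W')$. The flank shared by the slots avoids $W\cup W'$, so it is $U$. But $U$ contains their mates, a contradiction. □

**7.2. Rows.** The glues of a partition form a $3\times3$ matrix $\mathbf G$, indexed by their centers. The values of $\Gamma$ in its row are the entries of $\mathbf{KGK}$. We consider only nonzero rows, and write $p$ for their number. The *cost* of a row is the total cost of its lines, and its *size* is its number of nonzero $\Gamma$. The lines in its two halves have equal total weight, which we call *balance*. We shall use the following fact:
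$$\text{if }x\ne0\text{ has a zero entry, then }\mathbf Kx\text{ has at least two nonzero entries.}\tag{7.1}$$

A row is *large* if one of its halves carries three lines, and *small* otherwise. A *unit* is a row with one glue, equal to $-\frac12$; it has four values $\Gamma=-\frac12$. A *fan* is a dense line of weight $c$ crossed by three single lines of weights $c,c,-c$. It has two values $\Gamma=-2c$, in cells with a common flank.

**Lemma 7.2** (Row costs).

(a) *A small row has size at least four. If the size is four, its nonzero cells form a rectangle, and their columns are the transversals of a matching.*

(b) *A large row costs at least 10, with equality only for a fan. If its size is at most three, it is a fan or costs at least 14. A row of size one has six dense lines.*

(c) *Suppose at most one line of a row is at a nonsimple vertex. Then the row is a unit; or is a fan with $c=\frac12$; or has size at least six; or has six lines, size five and cost at least 19; or has six lines and cost 27.*

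(d) *Suppose all lines of a row cost $5/2$, and the weight $-\frac12$ occurs on a dense line but on no single line. Then the row has six dense lines, and its size is one or at least four.*

*Proof.* (a) Apply (7.1) in both directions. A rectangle is the support of $\Gamma$ for one glue $(va,vb;wc,wd)$. Its columns are the transversals of $\{vw,ab,cd\}$.

(b) A large row has at least four lines. With four, its size is twice the number of sources on the line with three glues. With five and size at most three, (7.1) makes the two lines of one half dense and proportional. The other three then cost at least 3 each. Six lines cost at least 15. Finally, $\mathbf K^{-1}$ sends coordinate vectors to dense vectors.

(c) Let the halves carry $i$ and $j$ lines, the latter all at simple vertices. If $j=1$, balance leaves the unit and the fan. Let $j\ge2$. The three cells whose distinguished pair contains a given vertex have sum $2\omega-j$, where $\omega=0$ if the vertex has no line here. This is nonzero throughout the second half, and throughout the first if $i\ge2$. So (7.1) gives size at least six unless $i=j=3$.

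In that case all row and column sums of $\mathbf{KGK}$ are $-2$. With at most five nonzero entries it is, up to permutations,
$$\begin{pmatrix}-2&0&0\\0&a&b\\0&b&a\end{pmatrix}\ (a+b=-2)\qquad\text{or}\qquad\begin{pmatrix}2&-2&-2\\-2&0&0\\-2&0&0\end{pmatrix}.$$
For $a=b$ there are nine glues and ten sources. Otherwise there are eighteen sources, and nine glues if $ab=0$.

(d) The two positive glues of the given line must lie on dense crossing lines. This forces all six lines to be dense. Each row of $\mathbf{GK}$ then has one nonzero entry. Unless these share a column, (7.1) gives size at least four. The same applies to the transpose. □

**Lemma 7.3** (Two fans). *If $p=2$, both rows are fans and $\Pi\le22$, then $\Pi=22$, all nonzero $\Gamma$ are $\pm1$, and the sum of all slots is odd.*

*Proof.* The lines cost 20. A vertex without a line would add at least 4. So two vertices have two lines, and each fan has two vertices of its own. By Lemma 7.1(b), at most one of these four is nonsimple. Hence all weights are $\pm\frac12$, and (6.4) gives the parity.

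Each fan has a negative single line. At a vertex with one line this would add at least 3, so it is at a vertex $v$ with two. Such a vertex has a slot and $f_v$ is an integer, so Lemma 7.1 gives $f_v\ge6$. If the negative single lines of both fans are at $v$, then $f_v\ge7$. For several slots this follows from Lemma 7.1(a),(d). A sole slot $3/2$ has either an N-term off the lines or two that cancel no source. In all cases $\Pi\ge22$. □

**7.3. Matchings.** The A-, N-, D- and Z-terms displayed in Section 3.3 *belong to* $M=\{U,V,W\}$, and the A- and N-terms there have *class* $W$. Let $a_M$ count the A-, D- and Z-terms of $M$. Let $n_M$ count its N-terms and $z_M$ its slots.

Call $M$ *heavy* if $\Omega_M\ne0$, and *light* otherwise. Call it *live* if it is heavy, has a slot, or has a nonzero $C$. A light live matching without slots is *bare*. Put $b_M=3$ for heavy $M$ and $b_M=4$ for bare $M$. Otherwise let $b_M$ be twice the number of blocks with slots. Define
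$$\eta_M=a_M+n_M-2z_M-b_M.$$

Class $W$ must contain one N-term for each slot in the blocks $U,V$, and one A-term if $t_W\ne0$. Terms beyond these are *spare*. Call $M$ *rigid* if at most one class has spare terms. A block with slots in a heavy matching is *exact* if it has just one D- or Z-term and $\beta=-\Omega_M$.

**Lemma 7.4** (Matching costs).

(a) *If $M$ is not bare, then $a_M\ge b_M$ and $\eta_M$ is at least the number of spare terms. For heavy $M$, both bounds improve by one for each inexact block with slots.*

(b) *A light matching without slots has either no A- or N-terms or at least four.*

(c) *In a rigid matching, each value of $C$ is a sum of some of its slots and possibly $\Omega_M$.*

*Proof.* (a) Use $t_U=\Omega_M+\beta_U$. In a heavy matching, each $U$ needs an A-term of class $U$ or a D- or Z-term in block $U$. In a light matching, a block with slots needs an A-term as well if $\beta_U\ne0$, and two D- or Z-terms if $\beta_U=0$.

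(b) In each class the A-terms sum to zero and the N-terms come in opposite pairs. With fewer than four terms only one class is used. Then $C=0$, as computed from the other classes. But neither one pair of N-terms, nor a nonzero $2\times2$ array with at most three A-terms, gives $C=0$.

(c) Every cell has a flank whose class has no spare terms. Compute $C$ from that class. □

**7.4. The budget.** Let there be $q$ heavy, $r$ bare and $\ell$ live matchings. Let there be $z$ slots, and $d$ blocks with slots in light matchings. Then $\ell\le q+d+r$. Put
$$\varepsilon=\sum_v\Bigl(\phi_v-\frac{5-z_v}2\Bigr)+\sum_M\eta_M=\sum_v\xi_v+\sum_M(a_M-b_M).\tag{7.2}$$
All summands of the first expression are nonnegative. So are those of the second when $r=0$. Proposition 6.2 gives
$$3q+e+\tfrac32z+2d+4r+2k+\varepsilon\le17,\tag{7.3}$$
or equivalently
$$\Pi+\sum_Ma_M+2k+e\le32.\tag{7.4}$$

By (6.4), $q\ge1$ and $\kappa$ has weighted degree 2 at every vertex, so $e\ge3$. Two matchings share at most one pair, and three cannot pairwise share three different pairs. Hence $e\ge5$ for $q=2,3$. Therefore $q\le4$, and
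$$3q+e\ge6,\ 11,\ 14,\ 15\qquad\text{for }q=1,2,3,4.$$
In particular $\Pi\le26$. When $q=1$, the letter $M$ will denote the heavy matching. Then $\Omega_M=-2$, $\kappa=2\cdot\mathbf 1_M$, and an exact block has slots $1,1$ or a sole slot 2.

## 8. The lower bound for MAX6: no column is active

**8.1. What the columns permit.**

**Lemma 8.1.**

(a) *A row has size at most $\ell+k$. A matching has at most $p+k$ nonzero values of $C$.*

(b) *If $\lambda=0$, then $\zeta_u=\zeta_{u'}$ in every block, and an active column has at least four nonzero $R$. If it has exactly four, their absolute values agree.*

(c) *If $\lambda\ne0$ and $k\le2$, at least two blocks have $\zeta_u\ne\zeta_{u'}$. For $k=1$ they lie in different matchings and have cells in the active column. Thus $z=1$ implies $k\ge3$. If $z=2$ and $k\le2$, the slots have a common absolute value $t$, and $|\lambda|\le t$.*

(d) *If $k\le3$, two rows with rectangular support cannot have all their nonzero cells outside the active columns in one matching.*

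*Proof.* Outside the active columns $\Gamma=C$, which gives (a). For (b), use (6.2) and note that by (6.3) the $3\times3$ array of $R$ in a column has zero marginals.

For (c), a column with a nonzero $\lambda$ has at least two. At most one block has both cells in active columns. In every other block, $\lambda$ is $\pm(\zeta_u-\zeta_{u'})$ at one cell and zero at the other. If the exceptional block has $\zeta_u=\zeta_{u'}$, it carries the same $|\lambda|$ into both columns. The claims follow from the zero column sums.

For (d), distinct matchings share at most two transversals. Both rectangles contain three active columns, so they have the same fourth column. The matching has only one cell there. □

**Lemma 8.2.** *We have $p\ge1$. If $z\ge2$, $\ell\ge2$ and $\ell+k\ge4$, then $q=1$, $k\ge1$, and one of the following holds:*

1. *$z=2$, $r=0$, $d+k=3$, $\ell+k=4$ and $\varepsilon\le2$;*
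2. *$z=2$, $\varepsilon=0$, and either $r=1$, $d+k=2$, or $r=0$, $d+k=4$;*
3. *$z=3$, $r=0$, $\ell+k=4$ and $\varepsilon\le\frac12$.*

*Proof.* If $p=0$, every vertex has a slot, and (7.3) gives $q=1$ and $r=0$. Lemma 7.1(d) excludes $z=7$. So there are six slots $\frac12$. They occupy at least three blocks, each adding at least one to $2d+\varepsilon\le2$. This is impossible.

If $z\ge2$ and $q\ge2$, then (7.3) gives $\ell+k\le3$. For $q=1$ it reads
$$\tfrac32z+2(d+r+k)+2r+\varepsilon\le11,$$
where $d+r+k\ge3$. This gives the list. If $k=0$, then $z\ge2d$, which fits none of the cases. □

**8.2. Simple vertices cannot do most of the work.**

**Proposition 8.3.** *If at least four vertices are simple, some row has lines at two nonsimple vertices.*

*Proof.* Suppose not, so that Lemma 7.2(c) applies to every row.

*Only units and a fan occur.* A row with six lines is the only row. By Lemma 7.1(a), the width is then at least its cost plus $\sum b_M+2k+e$. This excludes cost 27. It also excludes size five, since $\ell+k\ge5$ gives width at least $19+14$.

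Size at least six requires $\ell+k\ge6$. By (7.3) this means $\ell=1$, $k=5$, $z=0$ and $\varepsilon\le1$. All vertices are then simple, and $M$ is rigid, with three nonzero cells. If the row has four lines, they are single and its size is seven, which is too large. If it has six, the column sums equate its size with three.

So all rows are units, except possibly one fan with $c=\frac12$, and $\Gamma\le0$. There is at least one unit, and there are at least two if there is no fan. Any two matchings have a common transversal. If $\ell=1$, some column therefore meets a unit and has $C=0$, contrary to the column law. Hence $\ell\ge2$, and (7.3) gives $k\le3$.

Say that a matching *fits* if it has a value $C=-\frac12$. Because of the unit, at least $4-k$ matchings fit.

*Case $q\ge2$.* Lemmas 8.1(c) and 8.2 and (7.3) give $z=0$ and $\varepsilon\le2$. If $r=0$, all vertices are simple. A rigid heavy matching fits only if its $\Omega$ is $-\frac12$.

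If $k=3$, then $q=\ell=2$ and $\varepsilon=0$. There are three units and at most one fitting matching, contrary to Lemma 8.1(d). If $k\le2$ and $r=0$, then $\lambda=0$ and (6.5) gives $0\le\kappa\le1$, so $e\ge6$. Thus for $k\le2$, whatever $r$ is, (7.3) gives $q\le3$, $\ell+k=4$ and $\varepsilon\le1$. All heavy matchings are then rigid and fit. This contradicts $\sum\Omega=-2$.

*Case $q=1$, $k=3$.* Here $\ell=2$ and $\varepsilon\le\frac32$. If $M$ has a slot, then $\varepsilon=0$ and its block is exact. In any case $M$ is rigid with integer values, and does not fit. By Lemma 8.1(d) there is only one unit, so there is a fan. The vertex of its negative line has total line weight at most zero, so it has a positive slot and $\xi_v>0$. Hence $r=0$ and $z=1$. The light matching is rigid with this one positive slot, so it does not fit either.

*Case $q=1$, $k\le2$.* If $z=0$, then $\lambda=0$, and a pair of $M$ with simple ends has $\kappa\le1$ by (6.5). So $z\ge2$ and Lemma 8.2 applies. In its cases 2 and 3, $\eta_M=0$ and $M$ does not fit. Then $\ell+k\ge5$, so $r=\varepsilon=0$. All slots are $\frac12$, and no matching fits.

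In case 1 all live matchings must fit. If $M$ has no slot, it needs spare terms in two classes. These are A-terms, since its N-terms come in pairs within a class. They exhaust $\varepsilon$, so both slots are $\frac12$ and no light matching fits.

So $M$ has one slot $\zeta$, and a light matching has the other, $\zeta'=\pm\zeta$. If $\zeta=2$, Lemma 7.1(a) is strict at its vertex. Then both matchings are rigid with integer values. If $\zeta\ne2$, its block is inexact, and again both are rigid. Fitting now forces $\zeta=\zeta'=-\frac12$. At different vertices these slots give $\sum\xi_v\ge2$. At one vertex they require three lines, with the same result. With the inexact block, $\varepsilon\ge3$, a contradiction. □

**8.3. One live matching.**

**Proposition 8.4.** *If $\ell=1$, then $k=0$.*

*Proof.* If $k\ge4$, then $\Pi\le18$. A nonsimple vertex has $f_v\ge4$, with equality only if it has no line. This contradicts Proposition 8.3. If $k=1$, Lemma 8.1 gives $\lambda=0$ and $p\ge3$, with all rows large. Then $\Pi\ge30$.

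So let $k\in\{2,3\}$. If there are two large rows, (7.4) and Lemma 7.2 show that they are fans and that $p=2$. Lemma 7.3 then forces $a_M=3$. All blocks with slots are exact, so the slots have even sum, a contradiction. By Lemmas 7.2(a) and 8.1 there is at most one small row, and none unless $k=3$. Thus $p=1$, or $p=2$ and $k=3$ with one small row.

For a pair $P\notin M$, put $h_P(u)=\sum_{u'}\Gamma(P,u,u')$. By (6.2) and (6.3), $h_P$ is the degree vector of the weighted graph $\lambda(P,\cdot,\cdot)$. The vertices of this graph correspond to the active columns having $P$ inside a half. If there are at most two such columns, $h_P$ has zero or two nonzero entries. At most one *exceptional* pair lies in three active columns, since two columns are determined by the two pairs they share.

*One row.* Suppose it is a transversal of $M$. Then its size is at most three. Its nonzero cells, viewed as edges joining their flanks, form a forest. Two leaves give two pairs $P\notin M$ for which $h_P$ has one nonzero entry. This is impossible.

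Otherwise, the column law makes $\Gamma$ vanish in the transversals of $M$. So every nonzero cell has a flank in $M$, and every $h_P$ has at most one nonzero entry. Hence $\lambda$ vanishes on every block with a nonexceptional flank outside $M$. This includes two of the three blocks in the graph of an exceptional pair, because their other flanks share a vertex. It then vanishes on the third as well. So $\lambda$ is confined to the blocks of $M$, and the column sums give $\lambda=0$. Lemma 8.1(b) now gives $k=0$.

*Two rows.* The small row is a rectangle with three cells in active columns and the fourth in $M$. Relabel so that $M=\{12,34,56\}$, the row is $123|456$, and the rectangle has flanks $\{12,13\}\times\{46,56\}$. The active columns are
$$\tau_1=125|346,\qquad \tau_2=134|256,\qquad \tau_3=135|246.$$
Each of $24$, $35$, $36$ lies in only one of them, so $h_{24}=h_{35}=h_{36}=0$.

Since $\tau_3$ is a transversal of $M$, the other row has a nonzero cell there. That cell has flank 15 or 26, and by the symmetry $i\mapsto7-i$ we may assume 15. Then $h_{15}$ is also nonzero in $\tau_1$, so the other row is $145|236$ or $156|234$. In the first case its cell in $\tau_1$ gives $h_{36}\ne0$. In the second, its cell in $\tau_3$ gives $h_{24}\ne0$. □

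**8.4. Slots are necessary.**

**Proposition 8.5.** *We have $z\ge2$.*

*Proof.* If $z=1$, then $k\ge3$ and hence $\ell\ge2$. Now (7.3) gives $r=0$ and $\varepsilon\le\frac32$. Five vertices are simple, contrary to Proposition 8.3.

Let $z=0$. By Proposition 8.3, two vertices have several lines, so $\Pi\ge20$. A heavy matching has three nonzero block sums. If $k=0$, then $p\ge3$, some row is small, and $\ell\ge4$. By (7.3) this forces $q=4$, contrary to (7.4). So $k\ge1$, and (7.4) gives $q=1$ and $k\le3$.

Suppose $k\le2$. Then $\lambda=0$ and $\Pi\le24$, so there are at most nine lines. By (6.5), no pair of $M$ has two simple ends. Each therefore has one simple end and one end with two lines. Exactly one of these two forks contains the pair. Its weight is some $a\ge\frac32$, and the other weight is $\frac12-a$. So no vertex contributes $-\frac12$ to any pair in (6.5). But a simple vertex contributes $\frac12$ to some pair outside $M$, and this must cancel.

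Suppose $k=3$. Then $\Pi=20$ and $\sum a_M=3$. Four vertices are simple, two have two lines, all lines cost $5/2$, and there is no waste. By Proposition 8.4 there is a bare matching, and it has only N-terms. Computing one of its nonzero cells from both flanks gives opposite pairs of N-terms at two different vertices.

Each pair cancels opposite sources on two lines of total weight $\frac12$. These must be a single line of weight 1 and a dense line of weight $-\frac12$. All stars are therefore positive. By Lemma 7.2(d), the lines of the four simple vertices lie in one row. So their stars occur in sums $s(U,\cdot,\cdot)$ with four different $U$. By (6.1), $s(U,V,W)+s(U,W,V)=0$. This requires four A-terms, and there are only three. □

**8.5. Several live matchings.**

**Proposition 8.6.** *We have $k=0$.*

*Proof.* Suppose $k\ge1$. By Propositions 8.4 and 8.5, $\ell\ge2$ and $z\ge2$.

*Case A: $\ell+k\ge4$.* Use the list in Lemma 8.2. In case 3, the vertices without slots are simple. Proposition 8.3 and Lemma 7.1 put the slots at three different vertices. At most one of these has a line, and it is then special. Lemma 7.2(c) leaves only units, which cannot pair off three simple vertices.

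So $z=2$. The vertices without slots are again simple. For $r=0$ this follows from $\varepsilon\le2$. For $r=1$ equality holds in Lemma 7.1(a), and three lines would need five N-terms, while only four are available. By Proposition 8.3, the slots lie at two vertices, both with lines. This excludes $r=\varepsilon=0$, so $k\le2$.

Sum (6.5) over the pairs of $M$. The left side is 6. On the right, each slot contributes to its own pair and to one flank. In addition, a block joining two active columns transfers at most $t$ between its flanks. A line, or a slot outside $M$, contributes to at most one pair of $M$. The simple vertices contribute at most 2 in all.

If $r=1$, Lemma 7.1(a) gives $t=\frac12$. Since $\varepsilon=0$, the slots lie outside $M$. Each of their vertices contributes at most 1, and the total is less than 6.

If $r=0$, both vertices have $\xi_v\le\frac32$ and one has $\xi_v\le1$. By Lemma 7.1(c), $t\le1$ and no two lines at a vertex have weights of opposite signs. So a vertex whose slot is outside $M$ contributes at most $\frac32$. If both slots are outside $M$, then $\lambda=0$ or $k=1$. There is no transfer, and the total is at most 5.

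Otherwise exactly one slot lies in $M$, in an inexact block, and both vertices are special. The vertex with the slot in $M$ contributes $2-\frac12$, since its fork contains the mate. The other contributes at most 1. The total is at most $2+\frac32+1+1<6$.

*Case B: $\ell=2$ and $k=1$.* Let $\tau$ be the active column. All rows have size at most three and are large, so $p\le2$. When $q=1$, write $M'$ for the light live matching.

*Two rows.* Then $\Pi\ge20$ and $q=1$. If $\lambda=0$, both rows and both matchings have nonzero cells in $\tau$, all of the same absolute value. In particular the row $\tau$ is zero. So each of these two values of $C$ is a whole block sum, and $M'$ is not bare. If $\lambda\ne0$, it is not bare by Lemma 8.1(c).

Thus $\sum a_M\ge5$ and $\Pi\le22$. Both rows are fans, and Lemma 7.3 forces $a_M=3$ and $a_{M'}=2$. The blocks with slots in $M$ are exact, so all block sums of $M$ are even. As $\Gamma=\pm1$, this excludes $\lambda=0$. Also $M'$ has one block with slots, with odd $\beta$ and one D- or Z-term. If $\lambda\ne0$, its two nonzero values in $\tau$ come from a sole slot 2 in $M$ and a sole odd slot in $M'$. They cannot cancel.

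*One row.* By Lemma 8.1(b), $\lambda\ne0$. So each live matching has a block with $\zeta_u\ne\zeta_{u'}$ and a cell in $\tau$. The two differences have equal absolute value.

If $q=2$, then $z=2$ and $\varepsilon\le1$. By Proposition 8.3 two vertices are special, so $\varepsilon=1$. By Lemma 7.2(d) the row has size one. Write it as $Vu|Wu'$, with $u,u'$ special. Their slots belong to matchings $\{W,uv,u'v'\}$ and $\{V,u'w,uw'\}$. These are disjoint, so $e=6$, and (7.3) fails.

Let $q=1$, so that $\frac32z+2d+\varepsilon\le9$. In each live matching, one of the two blocks that miss $\tau$ has block sum zero. So if the block meeting $\tau$ is its only block with slots, then $\beta=-\Omega$ there. Hence $M'$ has at least two slots, and $z\ge3$.

If $z=3$, then $M$ has a sole slot 2, whose vertex has $\xi_v\ge1$. If $z=4$, then $d=1$ and $\varepsilon\le1$, and the slots of $M'$ are opposite. The vertex of the negative one exhausts $\varepsilon$. Then $M$ has two exact blocks with sole slots 2, and both their vertices have $\xi_v\ge1$, which is impossible.

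So $z=3$ and $d=1$, and the slots are $2$ in $M$ and $1,-1$ in $M'$. By balance, 2 and $-1$ lie in one half of the row, and 1 lies in the other. The vertex of the slot 1 has a line whose fork misses its mate. Hence $\varepsilon\ge\frac52+1$, whereas (7.3) allows only $\frac52$. □

## 9. At the boundary: the last three configurations

We now have $k=0$, so $\Gamma=C$ and $\lambda=0$. There are slots, and they come in equal pairs. By Lemma 8.2, $\ell\le3$. All rows are therefore large, and $p\le2$.

A matching has at most two nonzero cells, so every heavy matching has slots. If $q\ge2$, then (7.3) gives $z=4$ and $r=\varepsilon=0$. Four vertices then have no line, which leaves no large row. Hence $q=1$.

**Lemma 9.1.** *There is only one row.*

*Proof.* Suppose $p=2$. If $\ell=1$, both rows have size one and $\Pi\ge30$. If $\ell=3$, then (7.3) makes both light matchings bare. Each has its two nonzero cells in one block, but the two rows determine that block. So there is exactly one light live matching $M'$.

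Suppose $M$ has slots in two blocks. If $M'$ has slots, then $z=6$ and $\varepsilon=0$, and no vertex has a line. If $M'$ is bare, then $\varepsilon\le1$. Yet each of the two blocks adds at least one to $\varepsilon$: either it is inexact, or Lemma 7.1(a) is strict at both its vertices. So $M$ has slots in just one block. By (3.8), $\beta=2$ there, and all nonzero cells of $M$ lie in that block.

Since $\Pi\le26$, one row is a fan. Label it $156|234$, with cells in block 12 of $M=\{12,34,56\}$ and block 13 of $M'=\{13,24,56\}$. It has a single line at 1 and no line at 2. Both vertices have slots. By Lemma 7.1(b), vertex 2 adds at least 2 to the cost of the rows. If the other row has size one, then $\Pi\ge10+15+2$, which is too large.

So the other row meets block 12 of $M$ and is $256|134$. It meets $M'$ in block 24. Thus $M'$ has a nonzero block sum, so it has slots, and (7.4) gives $\Pi\le24$. The second row is then a fan, with no line at 1. Vertex 1 has a slot and only a single line, so it adds at least 3. Hence $\Pi\ge25$, a contradiction. □

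*Completion of Theorem 1.1.* With one row, each matching has at most one nonzero cell. By (3.8), a light live matching would have slots in all three blocks. This gives $z\ge8$, contrary to (7.3). So $\ell=1$, and the row has size one. It has six dense lines, and every vertex has a star. Thus the width is at least
$$\underbrace{15}_{\text{glues and stars}}+\underbrace{2z+3}_{\text{terms of }M}+\underbrace{3}_{e}+(\text{terms of other matchings}).\tag{9.1}$$
Let the nonzero cell lie in block $U$ of $M=\{U,V,W\}$. The other two block sums vanish, so $\beta_V=\beta_W=2-\beta_U$.

Consider an ordering $(U',V',W')$ of $M$ with $\beta_{U'}\ne0$ and $V'\ne U$. By (6.1), $s(U',V',W')\ne0$. The nodes of its two stars lie in the rows of block $V'$, so they have no source. Hence there is an A-term in this sum, or an N-term at one of these nodes. Either term belongs to a matching other than $M$ that contains $W'$. By Lemma 7.4(b), that matching has at least four terms.

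Three configurations remain.

| blocks with slots | $z$ | further matchings forced | bound (9.1) |
|---|---|---|---|
| $U$ | 2 | one containing $V$, one containing $W$ | $25+8$ |
| $V,W$ | 4 | one containing $U$ | $29+4$ |
| $U,V,W$ | 6 | none needed | $33$ |

Each has width at least 33, contrary to our assumption. So $W^*(6,2)\ge33$. Propositions 4.1 and 5.2 give the other three inequalities. The constructions are rational and the lower bounds hold over $\mathbb R$, so the theorem holds over both fields. □

The identity of Section 4 realizes the middle configuration.

## 10. Scope and further questions

The theorem concerns the fixed PM2 dictionary. It gives no lower bound for networks with freely chosen weights. Its rational form has a Lean proof in [1]; the present argument has not been formalized.

Two questions raised in [1] are not settled here: the classification of identities of width 33, and the optimal width for seven inputs at side size three. For the first, Lemma 3.3 and the budget (7.3), with one more unit, provide a starting point. The second needs a new form of Lemma 3.1, since a kink can then survive when the two sides share a head.
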